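# A Tight 0.635 Revenue Guarantee from Two Samples via Discounted ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller must price one item for one buyer. She knows that the buyer's value distribution is regular, and she has two samples from it. Daskalakis and Zampetakis [5] showed that a rounded form of Empirical Revenue Maximization (ERM) earns a 0.558 fraction of the optimal revenue. The best later guarantee that we know of, for any mechanism, is 0.615 [2]. We show that posting 10/11 of the ERM price earns more than 0.635. We also determine the worst-case ratio of this mechanism exactly: it is $210+\frac{110}{9}\left(\ln 2-187\ln\frac{11}{10}\right)=0.63508\ldots$. The proof replaces the cubic revenue objective by lower bounds that are linear in the revenue curve. It needs no numerical solver.

## 1 INTRODUCTION

A seller offers an item to a buyer whose private value is drawn from a distribution $F$. If she knows $F$, she can do no better than post the price $t$ that maximizes $t\cdot\Pr[\text{value}\ge t]$ [9, 10]. We write OPT for the resulting revenue. In practice her knowledge of $F$ comes from data, and we ask how much of OPT she can secure from independent samples when $F$ is regular.

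With many samples the answer is well understood [4, 6, 8]: a $(1-\varepsilon)$-approximation takes $\tilde\Theta(\varepsilon^{-3})$ of them. With one sample, Dhangwatnotai, Roughgarden and Yan [6] showed that posting the sample earns $\frac12\mathrm{OPT}$. No deterministic rule does better [8], although randomization helps slightly [7].

Two samples have proved much harder to analyze. Most work concerns ERM, which posts the larger sample if it exceeds twice the smaller one, and otherwise posts the smaller sample. Babaioff, Gonczarowski, Mansour and Moran [3] proved a guarantee of 0.509 for ERM. Daskalakis and Zampetakis [5] obtained 0.558 for a rounded version, using factor-revealing semidefinite programs. Ahunbay and Vetta [1] then used mixed-integer programs to place the ratio of ERM between 0.5914 and 0.61035. Allouah, Bahamou and Besbes [2] studied policies that rescale order statistics, and obtained 0.615 for two samples by numerical dynamic programming.

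We analyze *discounted ERM* (DERM), which posts 10/11 of the ERM price. Theorem 5.1 states that for every regular $F$,

$$\mathrm{Rev}_F(\mathsf{DERM})\ \ge\ \alpha\cdot \mathrm{OPT}_F,\qquad \alpha=210+\tfrac{110}{9}\left(\ln 2-187\ln\tfrac{11}{10}\right)=0.63508\ldots$$

Theorem 6.1 shows that equality holds for $F(t)=t/(1+t)$.

Two ingredients come from earlier work. Pricing slightly below a sample is an idea used in [2, 7, 8]. Splitting the analysis by the position of the samples relative to the optimal price is due to [3], as is conditioning on the larger sample when both lie below that price.

We refine this split by cutting also at half the optimal price. We then bound each contribution using only the height and slope of the revenue curve, and integrate by parts to remove the slope. What remains is an elementary inequality in two real parameters.

Section 3 carries out this relaxation, and Section 4 proves the one-variable estimates it needs. Section 5 combines the bounds. Section 6 gives the matching example.

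## 2 PRELIMINARIES

**Notation.** Throughout, $b=10/11$. Terminating decimals are exact unless followed by dots.

### 2.1 Single Buyer, Single Item

**Regular Distributions and Revenue Curve.** Let $v:(0,1)\to\mathbb R_+$ be the nonincreasing quantile function of $F$, so that $v(Q)\sim F$ for uniform $Q$. The revenue curve is $R(q)=q\,v(q)$, and $F$ is *regular* if $R$ is concave. Put $S(t)=\Pr_{V\sim F}[V\ge t]$ and $\rho(t)=tS(t)$. Then $\mathrm{OPT}_F=\sup\rho=\sup R$. This is finite, and we assume it is positive. A regular distribution can have an atom only at the top of its support.

**Discounted ERM.** For samples $m\le M$, define

$$\mathsf{DERM}(m,M)=\begin{cases} b\,m & \text{if } M\le 2m,\\ b\,M&\text{otherwise.}\end{cases}$$

Its expected revenue is $\mathrm{Rev}_F(\mathsf{DERM})=\mathbb E[\rho(\mathsf{DERM}(m,M))]$.

### 2.2 Reduction to Smooth Curves

**Lemma 2.1.** *A guarantee for DERM holds for all regular distributions if it holds whenever $R$ is a strictly concave polynomial with $R(0)=R(1)=0$.*

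*Proof.* Given a regular $F$, set $R(0)=R(1)=0$, which preserves concavity. For $n\ge2$ let $R_n$ be the $n$th Bernstein polynomial of $R$. It is concave, nonzero and vanishes at both ends, so it is strictly concave. Also $R_n\le\mathrm{OPT}_F$, and $R_n\to R$ on $(0,1)$. Hence $\max R_n\to\mathrm{OPT}_F$.

Draw the samples for all these curves from the same two uniform quantiles. Under $F$ the event $M=2m$ has probability zero, so the prices converge almost surely. The limiting price is below the top of the support, so it is not an atom of $F$. The revenues at these prices therefore converge almost surely, and bounded convergence finishes the proof. □

Through Section 5 we assume that $R$ has this form, and we scale it so that $\max R=R(p)=1$, where $p\in(0,1)$. Then $v$ decreases strictly from $v(0)<\infty$ to $v(1)=0$, and the optimal price is $1/p$.

## 3 A TWO-PARAMETER RELAXATION

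### 3.1 Regularity Constraints

Define

$$z(q)=1-\frac{qR'(q)}{R(q)}=-\frac{qv'(q)}{v(q)},\qquad k(q)=\frac{10}{10+q}.$$

We have $z>0$ on $(0,1)$, and $z\le1$ on $(0,p]$. We use two standard consequences of concavity.

**Lemma 3.1.** *Let $q\in(0,1)$.*

(a) *For $0<t\le1$, $\ \rho(tv(q))\ge \dfrac{tR(q)}{q+t(1-q)}$. In particular, $\rho(bv(q))\ge k(q)R(q)$.*

(b) *For $t>0$, $\ S((1+t)v(q))\le \dfrac{q\,z(q)}{z(q)+t}$.*

*Proof.* (a) Let $D=q+t(1-q)$ and $q'=q/D\ge q$. Concavity gives $R(q')\ge R(q)\frac{1-q'}{1-q}=tR(q)/D$. So $v(q')\ge tv(q)$, and hence $S(tv(q))\ge q'$.

(b) Let $s$ be the left side, and suppose $s>0$. The tangent at $q$ gives
$$(1+t)R(q)\,s/q=R(s)\le R(q)\big(z+(1-z)s/q\big).$$
Rearranging proves the claim. □

### 3.2 Objective Function

Define $\sigma>0$ by $v(p(1+\sigma))=v(p)/2$. Then $R(p(1+\sigma))=(1+\sigma)/2$, so

$$0<\sigma\le1,\qquad p(1+\sigma)\le1. \tag{3.1}$$

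Call a sample *high* if its quantile is below $p$, *middle* if it lies in $[p,p(1+\sigma)]$, and *low* otherwise. Write

$$\mathrm{Rev}_F(\mathsf{DERM})=T_1+T_2+T_3.$$

Here $T_1$ is the contribution of pairs with no high sample, $T_2$ is that of high–low pairs, and $T_3$ is that of high–high and high–middle pairs.

### 3.3 No High Sample

In this subsection we use the coordinate $x=1-q$. Put

$$\kappa(x)=k(1-x)=\frac{10}{11-x},\qquad \delta_0=\frac{q}{1+q}\le\frac12,$$

$$\lambda(x)=2x^2(1-\delta_0)\kappa(x)+2\int_{x(1-\delta_0)}^x t\,\kappa(t)\,dt. \tag{3.2}$$

**Lemma 3.2.** *With $X=1-p$, we have $T_1\ge\frac1X\int_0^X\lambda(x)\,dx$.*

*Proof.* Let $r(x)=R(1-x)$. On $[0,X]$ it is concave and increases from $0$ to $1$. Fix the coordinate $x\in(0,X)$ of the larger sample. Let $x-d$ be the coordinate of half its value, and put $\delta=d/x\in(0,1)$.

Define $\eta$ by $r(x-d)=r(x)(1-\eta\delta)$. Concavity gives

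$$0\le \frac{xr'(x)}{r(x)}\le\eta\le1,\qquad r(x-t)\ge r(x)\Big(1-\frac{\eta t}{x}\Big)\quad(0\le t\le d).$$

The definition of $d$ says that $r(x-d)=r(x)(q+d)/(2q)$. Hence

$$\eta=\frac1{2\delta}-\frac{x}{2q},\qquad 1-\eta=\frac{\delta-\delta_0}{2\delta\delta_0}. \tag{3.3}$$

In particular, $0\le\delta-\delta_0\le1-\eta$.

DERM uses the smaller sample exactly when its coordinate lies in $[x-d,x]$. By Lemma 3.1(a),

$$T_1\ge\int_0^X r(x)\big(2x\kappa(x)-L(\delta,\eta)\big)\,dx,$$

where

$$L(\delta,\eta)=2\int_0^{x\delta}\big(\kappa(x)-\kappa(x-t)\big)dt+x\eta\delta^2\,\bar\kappa(\delta),\qquad \bar\kappa(\delta)=2\int_0^1u\,\kappa(x-x\delta u)\,du.$$

From (3.2), $2x\kappa(x)-L(\delta_0,1)=\lambda(x)/x$. The function $\bar\kappa$ is decreasing with values in $[b,1]$, and $\kappa'\le1/10$. Using (3.3) and then $\bar\kappa/(2q)>1/10$, we get

$$\begin{aligned}L(\delta,\eta)-L(\delta_0,1)&\le\frac{x^2(\delta^2-\delta_0^2)}{10}+x\bar\kappa(\delta_0)\left(\frac{\delta-\delta_0}{2}-\frac{x(\delta^2-\delta_0^2)}{2q}\right)\\&\le\frac{x(\delta-\delta_0)}2\le\frac x2\left(1-\frac{xr'(x)}{r(x)}\right).\end{aligned}$$

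Substituting and integrating $x^2r'/2$ by parts gives

$$T_1\ge\frac{X^2}2+\int_0^X r(x)\left(\frac{\lambda(x)}x-\frac{3x}2\right)dx.$$

The bracket is nonnegative by Lemma 4.2(a). We may therefore substitute $r(x)\ge x/X$, which gives the claim. □

### 3.4 One High and One Low Sample

For the rest of Section 3 we rescale so that the optimal price and its quantile both equal 1:

$$\hat R(y)=R(py),\quad \hat v(y)=\hat R(y)/y,\quad \hat S(t)=S(t/p)/p,\quad \hat\rho(t)=t\hat S(t)=\rho(t/p).$$

High samples now have $y\in[0,1)$, and middle samples have $y\in[1,1+\sigma]$. We write $z$ for $z(py)$. Since $y\hat R'=(1-z)\hat R$, integration by parts gives

$$\int_0^1(2-z)\hat R\,dy=1,\qquad \int_0^1(3-z)\,y\hat R\,dy=1. \tag{3.4}$$

Set $s(y)=\hat S(2\hat v(y))$ and $s_b(y)=\hat S(\hat v(y)/b)$. By Lemma 3.1(b),

$$s(y)\le\frac{yz}{z+1},\qquad s_b(y)\le\frac{yz}{z+0.1}. \tag{3.5}$$

**Lemma 3.3.** $T_2\ge2p(1-p-p\sigma)(0.69-0.026p)$.

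*Proof.* A high–low pair has probability $2p(1-p-p\sigma)$, and on such a pair DERM uses the high sample. So we must bound $\mathbb E\hat\rho(bV)$, where $V=\hat v(Y)$ and $Y$ is uniform on $[0,1]$.

Define $\rho_0(t)=\hat\rho(\max(t,1))$ and $\rho_1(t)=t\min(1,\hat S(t))$. Let $\omega=p/(p+b(1-p))\le\min(1,1.1p)$. For $b\le t\le1$, Lemma 3.1(a) at $q=p$ gives $1-\hat\rho(t)\le\omega(1-t)$. Hence

$$\hat\rho\ge(1-\omega)\rho_0+\omega\rho_1\quad\text{on }[b,\infty).$$

We have $\rho_0(t)=1-\int_0^1\hat R'(y)\mathbb 1\{t>\hat v(y)\}\,dy$. By (3.5), Lemma 4.1(a) and (3.4),

$$\mathbb E\rho_0(bV)=1-\int_0^1\hat R's_b\,dy\ge1-\int_0^1\frac{z(1-z)}{z+0.1}\hat R\,dy\ge0.69.$$

Next let $Z$ be an independent copy of $V$, so that $\mathbb E\rho_1(bV)=b\,\mathbb E[V\mathbb 1\{Z\ge bV\}]$. The event $Z\ge V$ contributes $b\int_0^1\hat R$. On the event $Z<V\le Z/b$, we replace $V$ by $Z$ and condition on $Z$. By (3.5), Lemma 4.1(b) and (3.4),

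$$\mathbb E\rho_1(bV)\ge b\int_0^1\big(\hat R+\hat v\,(y-s_b)\big)dy\ge b\int_0^1\frac{z+0.2}{z+0.1}\hat R\,dy\ge\frac23.$$

Therefore $\mathbb E\hat\rho(bV)\ge0.69-\frac7{300}\omega\ge0.69-0.026p$. □

### 3.5 The Remaining Pairs

We first bound the gain from buyers who purchase only because of the discount.

**Lemma 3.4.** *For $y\in(0,1)$,*
$$2b\int_{s_b(y)}^y\hat v(t)\,(t-s(t))\,dt\ \ge\ y\hat R(y)\,(0.498-0.65z).$$

*Proof.* By (3.5), $s_b(y)=yc/(c+0.1)$ for some $c\in[0,z]$. Let $w(t)=c+(1-c)t/y$. The line $\hat R(y)w(t)$ meets $\hat R$ at $t=s_b(y)$ and at $t=y$. So it lies below $\hat R$ between these points, and above $\hat R$ to their left.

For $t\in(s_b(y),y)$ we have $s(t)\le s_b(y)$. Hence

$$2\hat R(y)w(t)\frac{s(t)}t\le2\hat v(t)s(t)=\hat R(s(t))\le\hat R(y)\Big(c+(w(t)-c)\frac{s(t)}t\Big).$$

This gives $s(t)/t\le c/(w(t)+c)$. The integrand equals $\hat R(t)(1-s(t)/t)$, so it is at least $\hat R(y)\,w^2/(w+c)$, which is convex in $w$.

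The interval has length $y/(1+10c)$, and the mean of $w$ on it is $(1+21c)/(2+20c)$. By Jensen's inequality, the left side of the lemma is at least

$$y\hat R(y)\cdot\frac{b\,(1+21c)^2}{(1+10c)^2(1+23c+20c^2)}.$$

Now apply Lemma 4.1(c) and $c\le z$. □

**Lemma 3.5.** *We have $T_3\ge p^2W(\sigma)$, where*
$$W(\sigma)=0.714-\frac{0.06}{1+\sigma}+2\sigma\,(0.556+0.144\sigma-0.03\sigma^2).$$

*Proof.* The function $s$ is continuous and nondecreasing on $[0,1+\sigma]$, with $s(0)=0$ and $s(1+\sigma)=1$. We have

$$\frac{T_3}{p^2}=2\int_0^{1+\sigma}\hat\rho(b\hat v(y))\big(\min(y,1)-s(y)\big)dy+2\int_0^{1+\sigma}(1+\sigma-y)\,\hat\rho(2b\hat v(y))\,ds(y). \tag{3.6}$$

The first integral covers pairs on which the smaller sample, at $y$, is used. The second covers pairs on which the larger sample, at $s(y)$, is used; the smaller one then lies in $(y,1+\sigma]$. Let $I_H$ and $I_M$ be the parts of (3.6) with $y\le1$ and $y\ge1$ respectively.

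*Step 1: the part $y\le1$.* Put $u=s(y)/y$ and $\gamma=(1+\sigma-y)/y$. For $t\le1$,

$$\hat\rho(b\hat v(t))\ge b\hat v(t)\Big(t+\int_t^1\mathbb 1\{t\ge s_b(y)\}\,dy\Big).$$

By Fubini's theorem and Lemma 3.4, the first term of $I_H$ is at least

$$\int_0^1y\hat R\,\big[2b(1-u)+0.498-0.65z\big]dy.$$

Since $\hat\rho$ is nonincreasing on $[1,\infty)$, we have $\hat\rho(2b\hat v)\ge\hat\rho(2\hat v)=2\hat vs$. Using $\hat v'=-z\hat v/y$, the second term of $I_H$ is at least

$$2\int_0^1(1+\sigma-y)\,\hat v\,d(s^2)=2\sigma s(1)^2+\int_0^1y\hat R\cdot2u^2(1+\gamma z)\,dy.$$

By (3.5), $z\ge u/(1-u)$. The Cauchy–Schwarz inequality and Lemma 4.1(d) give

$$\begin{aligned}2b(1-u)+2u^2(1+\gamma z)&\ge\frac{170}{121}+2\Big(\frac5{11}-u\Big)^2+\frac{2\gamma u^3}{1-u}\\&\ge\frac{170}{121}+\frac{2\gamma}{1+\gamma}\Big(\frac5{11}-u+\sqrt{\frac{u^3}{1-u}}\Big)^2\\&\ge1.404+0.24\Big(1-\frac y{1+\sigma}\Big).\end{aligned}$$

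Add the two terms and eliminate $z$ with (3.4). This yields

$$I_H\ge2\sigma s(1)^2+0.65+\int_0^1y^2\,\hat v(y)\Big(0.192-\frac{0.24y}{1+\sigma}\Big)dy.$$

Both $\hat v$ and the bracket decrease in $y$, and $\hat v\ge1$. The integral of the bracket against $y^2dy$ is $0.064-0.06/(1+\sigma)>0$. Chebyshev's integral inequality for the measure $3y^2dy$ therefore gives

$$I_H\ge2\sigma s(1)^2+0.714-\frac{0.06}{1+\sigma}. \tag{3.7}$$

*Step 2: the part $y\ge1$.* Write $y=1+\sigma\zeta$ with $\zeta\in[0,1]$. By concavity,

$$\hat R(y)\ge1-\frac{1-\sigma}2\zeta\ge\frac{1+\sigma}2,\qquad \hat v(y)\ge\frac{1-(1-\sigma)\zeta/2}{1+\sigma\zeta}\ge\frac1{1+\zeta}.$$

Convexity of $k$ gives $k(q)\ge b+\frac{10}{121}(1-q)$. By (3.1), $1-py\ge\sigma(1-\zeta)/(1+\sigma)$. Lemma 3.1(a) now gives

$$\hat\rho(b\hat v(y))\ge k(py)\hat R(y)\ge\theta(\zeta):=\frac5{11}\Big[\Big(2+\frac\sigma{11}\Big)(1-\zeta)+(1+\sigma)\zeta\Big].$$

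The same lemma gives $\hat\rho(2b\hat v)\ge2\hat v\,s\,k(ps)$. Put $K(s)=\int_0^s2t\,k(pt)\,dt\le s^2$. The second term of $I_M$ is at least $2\sigma\int_0^1\frac{1-\zeta}{1+\zeta}\,dK(s(1+\sigma\zeta))$. Integrating by parts,

$$I_M\ge-2\sigma s(1)^2+2\sigma\int_0^1\Big[\theta\,(1-s)+\frac{2K(s)}{(1+\zeta)^2}\Big]d\zeta. \tag{3.8}$$

We bound the bracket uniformly in $s$. Let $\tau=\theta(1+\zeta)^2/2$. By (3.1),

$$p\tau\le\tfrac5{22}(2-\zeta)(1+\zeta)^2\le\tfrac{10}{11}.$$

The inverse of $K'$ is $t\mapsto t/(2-pt/10)$. By convexity, $1/(2-\xi/11)\le\frac12+\frac\xi{42}$ for $\xi\in[0,1]$. Young's inequality then gives

$$\tau s-K(s)\le\int_0^\tau\frac{t\,dt}{2-pt/10}\le\int_0^\tau t\Big(\frac12+\frac t{42\tau}\Big)dt\le\frac{31}{120}\tau^2.$$

So the bracket in (3.8) is at least $\theta-\frac{31}{240}\theta^2(1+\zeta)^2$. The integral of this polynomial over $[0,1]$ is

$$\frac{15}{22}+\frac{30\sigma}{121}-\frac{31}{34848}\Big(141+\frac{1275}{11}\sigma+\frac{4020}{121}\sigma^2\Big)\ \ge\ 0.556+0.144\sigma-0.03\sigma^2,$$

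where the inequality holds coefficient by coefficient. When we add (3.7) and (3.8), the terms $2\sigma s(1)^2$ cancel, and the lemma follows. □

## 4 TECHNICAL DETAILS

The lemmas in this section concern explicit functions of one variable and use no result from Section 3.

### 4.1 Elementary Inequalities

**Lemma 4.1.** *For $z\ge0$ and $0\le u<1$:*

(a) $\dfrac{z(1-z)}{z+0.1}\le0.31(2-z)$.

(b) $b\,\dfrac{z+0.2}{z+0.1}\ge\dfrac23(2-z)$.

(c) $\dfrac{b(1+21z)^2}{(1+10z)^2(1+23z+20z^2)}\ge0.498-0.65z$.

(d) $2\Big(\dfrac5{11}-u+\sqrt{u^3/(1-u)}\Big)^2\ge0.24$.

*Proof.* Parts (a) and (b) are equivalent to $0.69z^2-0.411z+0.062\ge0$ and $11z^2-5.9z+0.8\ge0$. Both discriminants are negative.

For (c), multiply the difference of the two sides by $11(1+10z)^2(1+23z+20z^2)$. The result is

$$\begin{aligned}&14300z^5+8349z^4-10643.6z^3+1540.21z^2+191.596z+4.522\\&\quad=z(8z-3)^2(223z^2+297z+25)+28z^5+45z^4+5.4z^3\\&\qquad+(67.21z^2-33.404z+4.522).\end{aligned}$$

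The final quadratic has negative discriminant, and the other terms are nonnegative.

For (d), put $t=\sqrt{u/(1-u)}$. The expression in parentheses equals $\frac5{11}-\frac{t^2(1-t)}{1+t^2}$. The subtracted fraction is at most $0.108$, because

$$\min_{t\ge0}\,(t^3-0.892t^2+0.108)=0.108-\tfrac4{27}(0.892)^3>0.$$

Finally, $2(\frac5{11}-0.108)^2>0.24$. □

### 4.2 Estimates for $\lambda$

**Lemma 4.2.** *The function $\lambda$ of (3.2) has the following properties.*

(a) $\lambda(x)\ge x^2\left(\frac{35}{22}+0.358x\right)$ *for $0\le x\le1$.*

(b) $\lambda(1-q)\le(1-q)^2(2-0.2q-0.78q^2+0.8q^3)$ *for $0\le q\le\frac12$.*

(c) $\int_0^1\lambda=\alpha$, *and* $0.635<\alpha<0.6351$.

*Proof.* (a) Substituting $\kappa(t)\ge b(1+t/11)$ in (3.2) gives

$$\lambda(x)\ge bx^2\Big[2-\delta_0^2+\frac{2x}{11}\Big(1-\delta_0^2+\frac{\delta_0^3}3\Big)\Big].$$

We have $\delta_0^2\le(1-x)/4$. Since $\delta_0\le\frac12$, we also have $1-\delta_0^2+\delta_0^3/3\ge19/24$. So $\lambda(x)\ge x^2(\frac{35}{22}+\frac{130}{363}x)$, and $\frac{130}{363}>0.358$.

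(b) Substituting $\kappa(t)\le\kappa(x)$ gives $\lambda(1-q)\le(1-q)^2k(q)(2-\delta_0^2)$. Here $2k(q)\le2-0.2q+0.02q^2$. Also $k(q)\ge\frac{20}{21}$ and $(1+q)^{-2}\ge\frac{27}{32}(1-q)$, so $k(q)\delta_0^2\ge0.8q^2(1-q)$.

(c) Note that $x(1-\delta_0)=x/(2-x)$. Exchanging the order of integration and using partial fractions,

$$\int_0^1\lambda=\int_0^1\frac{20x^2}{11-x}\Big(\frac1{2-x}+\frac2{1+x}-1\Big)dx=\frac{10}9\int_0^1\Big(\frac{2x^2}{2-x}+\frac{3x^2}{1+x}-\frac{17x^2}{11-x}\Big)dx.$$

The integrals of $\frac{x^2}{2-x}$, $\frac{x^2}{1+x}$ and $\frac{x^2}{11-x}$ are $4\ln2-\frac52$, $\ \ln2-\frac12$ and $121\ln\frac{11}{10}-\frac{23}2$. This gives $\alpha$. The numerical bounds follow from $\ln2=0.69314718\ldots$ and $\ln\frac{11}{10}=0.0953101798\ldots$. □

### 4.3 Linear Lower Bounds for $W$

**Lemma 4.3.** *For $\sigma\in[0,1]$ and every real $a$,*
$$W(\sigma)-2a\sigma\ \ge\ h(a):=1.0694-\tfrac23a-\tfrac32(2a-1.31775)^2.$$

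*Proof.* Expanding around $1/3$ gives the identity

$$W(\sigma)=W(\tfrac13)+1.31775(\sigma-\tfrac13)+(\sigma-\tfrac13)^2\Big(0.248-0.06\sigma-\frac{0.03375}{1+\sigma}\Big),$$

with $W(\frac13)=1.06944\ldots$. The last factor decreases on $[0,1]$ and exceeds $1/6$ at $\sigma=1$. Replace it by $1/6$, subtract $2a\sigma$, and minimize the resulting quadratic over all real $\sigma$. □

## 5 THE REVENUE GUARANTEE

Let $X=1-p$. Lemmas 3.2, 3.3, 3.5 and 4.3 show that for every $a\le0.69-0.026p$,

$$\mathrm{Rev}_F(\mathsf{DERM})\ge\frac1X\int_0^X\lambda+2pXa+p^2h(a). \tag{5.1}$$

By Lemma 4.2(a),

$$\frac1X\int_0^X\lambda\ge0.5303X^2+0.0895X^3. \tag{5.2}$$

For $p\le3/4$ we choose $a=0.69-0.026p$. Then
$$h(a)\ge0.6035+0.027044p-0.004056p^2\ge0.6035+0.024p,$$
and so

$$2pXa+p^2h(a)\ge1.38p-0.8285p^2+0.076p^3. \tag{5.3}$$

We now check that the right side of (5.1) is at least $\alpha$ in three ranges of $p$.

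**Case $0<p\le1/2$.** By Lemma 4.2(b) and (c),

$$\int_0^X\lambda\ge\alpha-p\Big(2-2.1p+0.54p^2+0.54p^3-0.476p^4+\tfrac2{15}p^5\Big).$$

Combine this with (5.1) and (5.3). Using $\alpha>0.635$ and $p^5\le p^4/2$, we obtain

$$\frac Xp\big(\mathrm{Rev}_F(\mathsf{DERM})-\alpha\big)\ge0.015-0.1085p+0.3645p^2-0.616p^3+0.409p^4.$$

With $t=2p\in[0,1]$, the right side equals

$$0.015(1-t)^4+0.00575\,t(1-t)^3+0.018375\,t^2(1-t)^2+0.0025\,t^3(1-t)+0.0004375\,t^4,$$

which is positive.

**Case $1/2\le p\le3/4$.** Adding (5.2) and (5.3) gives

$$\mathrm{Rev}_F(\mathsf{DERM})\ge0.6275+0.049X-0.0702X^2+0.0135X^3.$$

This cubic is concave on $[\frac14,\frac12]$. Its endpoint values are $0.63557\ldots$ and $0.63613\ldots$, and both exceed $\alpha$.

**Case $3/4\le p<1$.** Choose $a=0.65$, for which $h(a)>0.6355$. Then (5.1) and (5.2) give

$$\mathrm{Rev}_F(\mathsf{DERM})\ge0.6355+0.029X-0.1342X^2+0.0895X^3.$$

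This cubic is concave on $[0,\frac14]$. Its endpoint values are $0.6355$ and $0.63576\ldots$, and both exceed $\alpha$.

Together with Lemma 2.1, the three cases prove the main theorem.

**Theorem 5.1.** *For every regular distribution $F$, the deterministic two-sample mechanism DERM satisfies*
$$\mathrm{Rev}_F(\mathsf{DERM})\ge\alpha\cdot\mathrm{OPT}_F,\qquad \alpha=210+\tfrac{110}9\left(\ln2-187\ln\tfrac{11}{10}\right)>0.635.$$

## 6 TIGHTNESS OF THE APPROXIMATION RATIO

The worst case is a distribution with a triangular revenue curve, familiar as a tight example for one sample [6].

**Theorem 6.1.** *The distribution $F(t)=t/(1+t)$ is regular and satisfies $\mathrm{Rev}_F(\mathsf{DERM})=\alpha\cdot\mathrm{OPT}_F$. On this distribution, every rule that never prices above the larger sample earns at most $\frac23\mathrm{OPT}_F$.*

*Proof.* Here $R(q)=1-q$, so $F$ is regular and $\mathrm{OPT}_F=1$. A sample $V$ with $F(V)=x$ has $\rho(bV)=x\kappa(x)$ and $F(V/2)=x/(2-x)=x(1-\delta_0)$. Conditioning on the larger sample and comparing with (3.2) gives $\mathrm{Rev}_F(\mathsf{DERM})=\int_0^1\lambda=\alpha$.

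For the second claim, note that $\rho=F$ is increasing. A price of at most $M$ therefore earns at most $\mathbb E[F(M)]=2/3$. □

## 7 CONCLUSIONS AND FUTURE WORK

A fixed discount on the ERM price raises the two-sample guarantee to $\alpha=0.63508\ldots$, and this is the exact ratio of the resulting mechanism. We do not claim that DERM is optimal among all two-sample mechanisms. Three questions remain open.

- Among rules that never price above the larger sample, the best ratio lies in $[\alpha,2/3]$. Its exact value is unknown. A natural first step is to vary the discount and the threshold 2 together.
- Occasional markups help with one sample [7]. We do not know how much they help with two.
- Lemma 3.1 and the identities (3.4) do not depend on the number of samples. They may also give solver-free guarantees for three or more.
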